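\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Rset}{\mathbb R}
\newcommand{\R}{\mathfrak R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bsig}{{\boldsymbol\sigma}}
\newcommand{\e}{\epsilon}
\newcommand{\wt}{\widetilde}

\title{Short Proofs of Adversarial Rademacher Bounds for\\ Linear Hypotheses and Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Rademacher complexity controls how well robustness on a training sample carries over to new data. Awasthi, Frank and Mohri bounded it for linear hypotheses and for networks with one hidden layer, under perturbations in any $\ell_r$-norm.

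We give a short, self-contained proof of their main theorem on networks. It uses no covering numbers, Massart's lemma, entropy integral or contraction inequality. Instead, we compare the worst complexity of a Lipschitz family on a ball with the same quantity on a smaller ball, and solve the resulting inequality. We obtain the strongest printed form of the theorem, with its exact constants and no logarithm of the sample size, which the original argument does not reach. We also give an elementary proof of their upper and lower bounds for linear hypotheses.
\end{abstract}

\section{Introduction}

Small changes to an input can change the prediction of an accurate neural network \citep{szegedy}. A natural remedy is to train against the worst perturbation of each example, and one then needs to know whether the robustness so obtained generalizes. \citet{khim} and \citet{yin} reduced this question to bounding the Rademacher complexity of the worst-case margins. They treated linear hypotheses directly, and networks through surrogate losses.

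\citet{afm} stated two main results in this setting. Their Theorem~4 gives matching upper and lower bounds for linear hypotheses. Their Theorem~7 bounds the complexity of networks with one hidden layer, with no surrogate. The second is the harder result and is our main subject.

\medskip\noindent\textbf{Our Contributions.}
We derive the network theorem from one lemma on Lipschitz families (Lemma~\ref{lem:main}). The proof of the lemma needs only Jensen's inequality, the bound $\cosh t\le e^{t^2/2}$, and the way volume scales under dilation. The idea is that a Lipschitz family restricted to a small ball is a rescaled Lipschitz family on the unit ball. The worst possible complexity $K$ therefore satisfies an inequality $K\le\delta K+C$ with $\delta<1$.

One application of the lemma gives the rate in the theorem. Applying it separately to the clean margin and to the effect of the adversary gives the stated constants in dimension at least two. Dimension one is a direct computation. We also prove the linear theorem at full strength, without appealing to the sharp Khintchine inequality.

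\medskip\noindent\textbf{Comparison with Prior Work.}
Let $m$ be the sample size, $d$ the dimension and $n$ the number of neurons. \citet{afm} cover each layer by a net, apply a covering number estimate and Massart's lemma, and balance the result against two discretization errors. Their theorem is printed with the term $d(n+1)\log 36$ and restated in their Appendix~D with $d(n+1)\log(9m)$, while the proof ends with $d(n+1)\log(36m)$. That proof also counts the net of the output weights as if they lay in $\Rset^d$ rather than $\Rset^n$. With this corrected, it gives $n(d+1)\log(36m)$. We prove the form with $d(n+1)\log36$, which implies the other two forms in their paper.

For deep networks, \citet{xiao26} avoid the factor $\log m$ by combining covers of the weight space with Dudley's entropy integral. \citet{mustafa} cover the perturbation set instead. \citet{xiao24} use Maurey's sparsification to reduce the explicit dependence on width and dimension under other norm constraints. All of these arguments go through covering numbers, and we know of no earlier proof of the bound with $d(n+1)\log36$.

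The ingredients of our argument have precedents. Inequality~\eqref{eq:step} is a continuous form of the known bound on the complexity of a finite union by the largest complexity of a member plus a concentration term \citep{maurer,golowich}. The concentration estimate is that of \citet{mcdiarmid}, whose short proof we include. Replacing a net by a volume ratio is familiar from \citet{blum}. Absorbing an error term into the left-hand side is how operator norms are bounded on nets \citep[Section~4.4]{vershynin}; here we apply it to the supremum over all Lipschitz families, where it does the work of chaining. The Lipschitz dependence of the adversarial margin on the weights is used by \citet{afm} and \citet{xiao26}. Splitting off the clean margin follows the linear analyses of \citet{khim} and \citet{yin}, and reducing that part to one neuron is classical \citep{bartlett}. Our linear proof is a condensed form of the symmetry argument of \citet{yin} and \citet{afm}, so the gain there is modest.

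\section{Notation and Preliminaries}

Fix $p,r\in[1,\infty]$, a radius $\e\ge0$, and a sample $\cS=((\bx_1,y_1),\dots,(\bx_m,y_m))$ in $\Rset^d\times\{\pm1\}$. We write $r^*$ for the conjugate exponent of $r$, and set
\[
a=\|\bX\|_{r,\infty}=\max_i\|\bx_i\|_r,\qquad \kappa=\max\big(1,d^{1-\frac1p-\frac1r}\big).
\]
The factor $\kappa$ enters only through the identity
\begin{equation}\label{eq:kappa}
\max_{\|\bw\|_p\le1}\|\bw\|_{r^*}=\kappa .
\end{equation}
For $p\le r^*$ this is the monotonicity of $\ell_p$-norms, with equality at a coordinate vector. For $p>r^*$ it is H\"older's inequality, with equality at a constant vector.

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The \emph{adversarial Rademacher complexity} of a class $\cF$ of real functions on $\Rset^d$ is
\[
\wt\R_\cS(\cF)=\frac1m\E_\bsig\Big[\sup_{f\in\cF}\sum_{i=1}^m\sigma_i\inf_{\|\bs\|_r\le\e}y_if(\bx_i+\bs)\Big].
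\]
For $\e=0$ it is the usual complexity $\R_\cS(\cF)$. For a family $g=(g_1,\dots,g_m)$ of bounded real functions on a nonempty set $T$, we write
\[
\cR(g)=\E_\bsig\Big[\sup_{\theta\in T}\sum_{i=1}^m\sigma_ig_i(\theta)\Big].
\]
Adding a constant to any $g_i$ leaves $\cR(g)$ unchanged. Logarithms are natural.

\section{Adversarial Rademacher Complexity of Linear Classes}

We begin with the class $\cF_p=\{\bx\mapsto\bw\cdot\bx\colon\|\bw\|_p\le W\}$.

\begin{theorem}[{\citealp[Theorem~4]{afm}}]\label{th:linear}
For all $p,r\in[1,\infty]$,
\[
\max\Big(\R_\cS(\cF_p),\frac{\e W\kappa}{2\sqrt{2m}}\Big)\le\wt\R_\cS(\cF_p)\le\R_\cS(\cF_p)+\frac{\e W\kappa}{2\sqrt m}.
\]
\end{theorem}

The constants come from a classical estimate for $S_m=\sigma_1+\dots+\sigma_m$, which we prove in Appendix~\ref{app:walk}.

\begin{lemma}\label{lem:walk}
$\sqrt{m/2}\le\E|S_m|\le\sqrt m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
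Let $\bv=\sum_i\sigma_iy_i\bx_i$. With all maxima taken over $\|\bw\|_p\le W$, define
\[
Z=\max\,\bw\cdot\bv,\qquad Y=\max\big(-\e S_m\|\bw\|_{r^*}\big),\qquad \wt Z=\max\big(\bw\cdot\bv-\e S_m\|\bw\|_{r^*}\big).
\]
Then $\E Z=m\R_\cS(\cF_p)$ and, by duality of norms, $\E\wt Z=m\wt\R_\cS(\cF_p)$. By \eqref{eq:kappa} and the symmetry of $S_m$, we have $\E Y=\frac12\e W\kappa\E|S_m|$. For every $\bsig$,
\[
Y\le\wt Z\le Z+Y,
\]
where the left inequality holds because a maximizer for $Y$ can be negated, if necessary, to make $\bw\cdot\bv\ge0$. Lemma~\ref{lem:walk} now gives the two bounds involving $\kappa$.

Finally, choose maximizers $\bw_\bsig$ for $Z$ with $\bw_{-\bsig}=-\bw_\bsig$. Then $\wt Z\ge Z-\e S_m\|\bw_\bsig\|_{r^*}$. The last term is odd in $\bsig$, so $\E\wt Z\ge\E Z$.
\end{proof}

\section{Adversarial Rademacher Complexity of Networks with One Hidden Layer}

We now turn to the class
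\[
\cG^n_p=\Big\{\bx\mapsto\sum_{j=1}^nu_j\rho(\bw_j\cdot\bx)\colon\|\bu\|_1\le\Lambda,\ \|\bw_j\|_p\le W\Big\}.
\]

\begin{theorem}[{\citealp[Theorem~7]{afm}}]\label{th:nn}
Let $\rho$ be $L_\rho$-Lipschitz with $\rho(0)=0$. For all $p,r\in[1,\infty]$ and all $m,n,d\ge1$,
\[
\wt\R_\cS(\cG_p^n)\le\frac{L_\rho W\Lambda\kappa\,(\|\bX\|_{r,\infty}+\e)}{\sqrt m}\Big(1+\sqrt{d(n+1)\log36}\Big).
\]
\end{theorem}

The version with $\log(9m)$ follows. For $m\ge4$ it is no stronger, and for $m\le3$ it is implied by the trivial bound $\wt\R_\cS(\cG^n_p)\le L_\rho W\Lambda\kappa(a+\e)$.

\subsection{Rademacher Complexity of Lipschitz Families}

The proof rests on the following lemma, which is proved from first principles in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:main}
Let $B$ be the closed unit ball of a norm on $\Rset^N$, and let $T\subseteq B$ be nonempty. Suppose that each of $g_1,\dots,g_m\colon T\to\Rset$ is $\ell$-Lipschitz for this norm and takes values in an interval of length $2b$. Then, for every $q>2$,
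\[
\cR(g)\le\Big(b+\frac{\ell}{q-2}\Big)\sqrt{2mN\log q}.
\]
\end{lemma}

For large $q$ the bound depends mostly on the range of the functions and only weakly on their Lipschitz constant. This suits the adversarial setting, since the adversary changes a margin by a bounded amount and in one direction only.

\subsection{Proof of Theorem~\ref{th:nn}}

\noindent\textbf{Normalization.}
We may assume $L_\rho W\Lambda>0$. By \eqref{eq:kappa}, replacing the constraint on $\bw_j$ by $\|\bw_j\|_{r^*}\le\kappa W$ only enlarges the class. Divide $\bu$ by $\Lambda$ and $\bw_j$ by $\kappa W$, and replace $\rho(t)$ by $\rho(\kappa Wt)/(L_\rho\kappa W)$. This divides each network by $L_\rho W\Lambda\kappa$. Now $\rho$ is $1$-Lipschitz, and $\theta=(\bu,\bw_1,\dots,\bw_n)$ ranges over the unit ball $B\subset\Rset^{n(d+1)}$ of the norm
\[
\|\theta\|=\max\big(\|\bu\|_1,\|\bw_1\|_{r^*},\dots,\|\bw_n\|_{r^*}\big).
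\]
Write $f_\theta$ for the network, $h_i(\theta)=\min_{\|\bs\|_r\le\e}y_if_\theta(\bx_i+\bs)$ for its adversarial margins, and $Q=\sqrt{d(n+1)\log36}$. We must show that
\begin{equation}\label{eq:goal}
\cR(h)\le(a+\e)(1+Q)\sqrt m .
\end{equation}

Suppose that $|\psi|\le\alpha$ and that $\psi$ is $\beta$-Lipschitz on the unit $\ell_{r^*}$-ball. Then $\sum_ju_j\psi(\bw_j)$ is at most $\alpha$ in absolute value on $B$, and
\begin{equation}\label{eq:lip}
\Big|\sum_ju_j\psi(\bw_j)-\sum_ju'_j\psi(\bw'_j)\Big|\le\alpha\|\bu-\bu'\|_1+\beta\max_j\|\bw_j-\bw_j'\|_{r^*}\le(\alpha+\beta)\|\theta-\theta'\|.
\end{equation}
Both bounds pass to a minimum of such functions. We split $h_i(\theta)=y_if_\theta(\bx_i)+g_i(\theta)$ and apply Lemma~\ref{lem:main} to each part.

\medskip\noindent\textbf{The effect of the adversary.}
We have
\[
g_i(\theta)=\min_{\|\bs\|_r\le\e}\ \sum_ju_j\,y_i\big[\rho(\bw_j\cdot(\bx_i+\bs))-\rho(\bw_j\cdot\bx_i)\big].
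\]
Here \eqref{eq:lip} applies with $\alpha=\e$ and $\beta=2a+\e$, and the choice $\bs=0$ shows that $g_i\le0$. So $g_i$ is $2(a+\e)$-Lipschitz with values in $[-\e,0]$. Lemma~\ref{lem:main} with $q=36$ gives
\begin{equation}\label{eq:adv}
\cR(g)\le\Big(\frac\e2+\frac{a+\e}{17}\Big)\sqrt{2mn(d+1)\log36}.
\end{equation}

\noindent\textbf{The clean margin.}
Let $k_i(t,\bw)=t\,y_i\rho(\bw\cdot\bx_i)$ for $t\in\{\pm1\}$ and $\|\bw\|_{r^*}\le1$. Since $\|\bu\|_1\le1$, the sum $\sum_i\sigma_iy_if_\theta(\bx_i)$ is at most $\sup_{t,\bw}\sum_i\sigma_ik_i(t,\bw)$. Hence $\cR(h)\le\cR(k)+\cR(g)$. We have $|k_i|\le a$. Moreover, $k_i$ is $a$-Lipschitz for the norm $\max(|t|,\|\bw\|_{r^*})$ on $\Rset^{d+1}$: this is clear for fixed $t$, and points with opposite $t$ are at distance $2$. Lemma~\ref{lem:main} with $q=6$ gives
\begin{equation}\label{eq:clean}
\cR(k)\le\tfrac54\,a\sqrt{m(d+1)\log36}.
\end{equation}

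\noindent\textbf{Case $d\ge2$.}
Here $2n(d+1)\le3d(n+1)$ and $\sqrt{d+1}\le\frac13+\sqrt d\le\frac13+\sqrt{d(n+1)/2}$. Adding \eqref{eq:adv} and \eqref{eq:clean} yields
\[
\frac{\cR(h)}{\sqrt m}\le\frac{5\sqrt{\log36}}{12}\,a+\Big(\frac{5}{4\sqrt2}\,a+\frac{\sqrt3}{2}\,\e+\frac{\sqrt3}{17}(a+\e)\Big)Q .
\]
The four fractions on the right are less than $1$, $0.89$, $0.89$ and $0.11$ respectively, which proves \eqref{eq:goal}.

\medskip\noindent\textbf{Case $d=1$.}
Fix a label $y$ and let $I=\{i\colon y_i=y\}$. For every $\theta$, the function $H(x)=\min_{|s|\le\e}yf_\theta(x+s)$ is $1$-Lipschitz and $|H(0)|\le\e$. For $i\in I$ we have $h_i(\theta)=H(0)+\int_0^{x_i}H'$, and therefore
\[
\sum_{i\in I}\sigma_ih_i(\theta)\le\e\Big|\sum_{i\in I}\sigma_i\Big|+\int_{-a}^a\Big|\sum_{i\in I}\sigma_i\mathbf 1\{t\text{ lies between }0\text{ and }x_i\}\Big|\,dt .
\]
The right side does not depend on $\theta$, and by the Cauchy--Schwarz inequality its mean is at most $(\e+2a)\sqrt{|I|}$. Summing over the two labels gives $\cR(h)\le(\e+2a)\sqrt{2m}\le3(a+\e)\sqrt m$. Since $Q>2$, this proves \eqref{eq:goal}. \qed

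\medskip
The splitting and the two cases serve only to match the printed constants. By \eqref{eq:lip} with $\alpha=\beta=a+\e$, Lemma~\ref{lem:main} applies directly to $h$ with $b=a+\e$ and $\ell=2(a+\e)$. Taking $q=10$ gives at once
\[
\wt\R_\cS(\cG^n_p)\le2.7\,L_\rho W\Lambda\kappa\,(a+\e)\sqrt{n(d+1)/m}.
\]

\section{Conclusion}

We gave elementary proofs of the two main theorems of \citet{afm}, with their stated constants. For networks, a single comparison between a ball and a smaller ball replaces both the covering argument and the entropy integral. Lemma~\ref{lem:main} holds for any norm, so it applies to any model whose output on the perturbation sets is uniformly Lipschitz in a bounded, finite-dimensional parameter. Like the original argument, it counts parameters, and it does not address the question of dimension-independent bounds raised in that paper.

\appendix

\section{The Mean Absolute Value of a Sum of Signs [Proof of Lemma~\ref{lem:walk}]}\label{app:walk}

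Let $e_k=\E|S_k|$. The upper bound follows from $\E S_m^2=m$. Conditioning on $S_k$ gives $e_{k+1}=e_k+\Pr(S_k=0)$. For even $k$, symmetry among the signs also gives
\[
e_{k+1}=(k+1)\E[\sigma_{k+1}\sgn S_{k+1}]=(k+1)\Pr(S_k=0).
\]
Thus $e_{k+2}=e_{k+1}=(1+\frac1k)e_k$ for even $k\ge2$, and so $e_{k+2}^2\ge\frac{k+2}{k}e_k^2$. Since $e_1=e_2=1$, induction gives $e_{k-1}^2=e_k^2\ge k/2$ for all even $k\ge2$. \qed

\section{The Rademacher Complexity of Lipschitz Families [Proof of Lemma~\ref{lem:main}]}\label{app:main}

We first recall the bounded differences estimate. If $Z(\bsig)$ changes by at most $2b$ when one sign is flipped, then for $\lambda>0$,
\begin{equation}\label{eq:bd}
\E e^{\lambda Z}\le\exp\big(\lambda\E Z+m\lambda^2b^2/2\big).
\end{equation}
Indeed, write $Z=Z'+\sigma_mD$, where $Z'$ and $D$ depend only on the other signs and $|D|\le b$. Averaging $e^{\lambda Z}$ over $\sigma_m$ gives $e^{\lambda Z'}\cosh(\lambda D)\le e^{\lambda Z'+\lambda^2b^2/2}$. The average $Z'$ has the same mean as $Z$ and satisfies the same hypothesis, so \eqref{eq:bd} follows by induction on $m$.

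\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix the norm and $m$. Let $K$ be the supremum of $\cR$ over all families of $m$ functions that are $1$-Lipschitz on a common nonempty subset of $B$. Each such function has values in an interval of length $2$, so $K\le m$ is finite. Put $\delta=1/(q-1)$. By translation and scaling, an $\ell$-Lipschitz family on a subset of any ball of radius $\delta$ has $\cR\le\delta\ell K$.

Let $g$ be as in the lemma, shifted so that $|g_i|\le b$. Draw $c$ uniformly from $(1+\delta)B$, independently of $\bsig$, and set
\[
Z=\sup_{\theta\in T}\sum_i\sigma_ig_i(\theta),\qquad Z_c=\sup_{\theta\in T,\ \|\theta-c\|<\delta}\ \sum_i\sigma_ig_i(\theta),
\]
with $\sup\emptyset=-\infty$. (The map $c\mapsto Z_c$ is lower semicontinuous, hence measurable.) Each $\theta\in T$ satisfies $\|\theta-c\|<\delta$ with probability $(\frac{\delta}{1+\delta})^N=q^{-N}$. Therefore $e^{\lambda Z}\le q^N\E_ce^{\lambda Z_c}$ for every $\bsig$ and every $\lambda>0$.

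For each $c$, either $Z_c\equiv-\infty$, or $Z_c$ satisfies \eqref{eq:bd} with $\E_\bsig Z_c\le\delta\ell K$. By Jensen's inequality,
\[
e^{\lambda\cR(g)}\le\E_\bsig e^{\lambda Z}\le q^N\E_c\E_\bsig e^{\lambda Z_c}\le q^N\exp\big(\lambda\delta\ell K+m\lambda^2b^2/2\big).
\]
Taking logarithms and optimizing over $\lambda$ gives
\begin{equation}\label{eq:step}
\cR(g)\le\delta\ell K+b\sqrt{2mN\log q}.
\end{equation}
This applies, with $b=\ell=1$, to every family in the definition of $K$. Hence $K\le\delta K+\sqrt{2mN\log q}$, that is,
\[
\delta K\le\frac{\sqrt{2mN\log q}}{q-2}.
\]
Substituting this into \eqref{eq:step} proves the lemma.
\end{proof}

\end{document}
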